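\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WEL}{\mathrm{WEL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sym}{\mathcal{S}}

\begin{document}
\title{Multiplicative Approximation and Hard Budgets in\\ Symmetric Multi-Dimensional Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study revenue-optimal Bayesian incentive compatible (BIC) auctions of $n$ items to $m$ independent bidders. The bidders are additive up to their demands, and their value distributions are item-symmetric but otherwise arbitrarily correlated across items. For constant $m$, Daskalakis and Weinberg gave an additive approximation scheme. Their multiplicative version assumes a monotone hazard rate, and their version with budgets is only approximately truthful. We improve both, for any number of bidders.

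Without budgets, and with values in $[1,H]$, we compute an exactly BIC mechanism earning a $(1-\epsilon)$-fraction of the optimal revenue in time $\poly(m,n,H,1/\epsilon)\cdot\exp(O(\sqrt{\log 2n\cdot\log 2H}/\epsilon))$. This is a PTAS when $H$ is polynomial in $n$. We also obtain a PTAS for unbounded values whose marginals have polynomially bounded coefficient of variation. For small $\epsilon$ and $H\ge4$, the exponent is optimal up to a constant factor whenever it lies between a large multiple of $\log n$ and $\sqrt n$, even for one unit-demand bidder.

With public hard budgets and values in $[0,1]$, we compute an exactly BIC, interim individually rational mechanism that loses at most $\epsilon$ per item that can be sold. The time is $\poly(m,n)\cdot2^{O(1/\epsilon^2)}$. For constant $n$ it is $\poly(m,1/\epsilon)$, and no symmetry is needed.

Our algorithms are randomized and use only samples, and the mechanisms draw further samples when they are run. The main tools are a covering of the type space whose error is proportional to the welfare, and a replica--surrogate transformation that uses deferred acceptance and never raises a price.
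\end{abstract}

\section{Introduction}\label{sec:intro}

How much computation does a seller of many items need in order to collect $99\%$ of the best possible revenue? For one item, Myerson's theorem~\cite{Mye} answers the question. For many items, exact optimization is \#P-hard even with one additive bidder and i.i.d.\ values~\cite{LLW}. If the values may be correlated, then approximation is out of reach as well. Dughmi, Han and Nisan~\cite{DHN} show that, with values in $[1,H]$, a mechanism may need an exponentially long description to earn more than an $O(1/\log H)$-fraction of the optimum. Some structure in the prior is therefore necessary.

Daskalakis and Weinberg~\cite{DW} proposed symmetry as that structure. Their main theorem gives a polynomial-time approximation scheme (PTAS) for two problems with values in $[0,1]$. In the \emph{$k$-items problem} there are $k$ items and $m$ i.i.d.\ bidders; the error is $\epsilon$ and the time is $m^{O(\epsilon^{-2k})}$. In the \emph{$k$-bidders problem} there are $n$ items and $k$ bidders with item-symmetric distributions and demands $C_i$; the error is $\epsilon\max_iC_i$ and the time is $n^{O(\epsilon^{-2k})}$. The theorem has two limitations. First, its error is additive, so it says nothing when the optimal revenue is small compared with the largest possible value. The multiplicative version in~\cite{DW} assumes the Monotone Hazard Rate (MHR) condition. Second, if the bidders have budgets then the mechanism is only approximately truthful, unless every marginal has constant support.

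Later work removed the restriction on the number of bidders. The algorithms of Cai, Daskalakis and Weinberg~\cite{CDWa,CDWb} and of Bhalgat, Gollapudi and Munagala~\cite{BGM} take time polynomial in the total number of types. The algorithm of~\cite{CDWb} also handles demands, budgets and item-symmetric distributions of large support, with an additive error and approximate truthfulness. Cai, Oikonomou, Velegkas and Zhao~\cite{COVZ} recover exact truthfulness in time polynomial in the number of types, for bidders without budgets.

Multiplicative schemes are known for \emph{independent} items. They cover additive MHR bidders who are few or identically distributed~\cite{CH}, one unit-demand bidder in quasi-polynomial time~\cite{KMSSW}, and one additive bidder~\cite{LSX}. For correlated items, the closest result we know is again in~\cite{DHN}. It treats one unit-demand bidder whose values lie in $[1,H]$ and come in a known order, in time $n^{O((\log^3H+\log^2(1/\epsilon))/\epsilon^2)}$. One item-symmetric unit-demand bidder reduces to this case, and the bound is quasi-polynomial when $H=\poly(n)$.

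We address both limitations in the following problem.

\smallskip\noindent\framebox{\begin{minipage}{0.97\hsize}
{\bf The BIC symmetric-items problem.} The $n$ items are divided into $g$ \emph{kinds}, where $g$ is a constant. There are $m$ independent bidders. Bidder $i$ is additive up to her demand $C_i$ and has a public budget $B_i\in(0,\infty]$. Her value vector is drawn from a distribution $\D_i$ that is invariant under permuting items of the same kind. Given samplers for $\D_1,\dots,\D_m$, output a BIC, individually rational mechanism that respects the demands and budgets and has maximum expected revenue.
\end{minipage}}

\smallskip
The $k$-bidders problem is the case $g=1$, $m=k$. The $k$-items problem is contained in the case $g=n=k$, where the symmetry assumption is empty. We write $\OPT$ for the optimal revenue and $T=\min\{n,\sum_iC_i\}$ for the largest number of items that can be sold.

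\begin{theorem}[Multiplicative approximation]\label{thm:mult}
Suppose that there are no budgets and that values lie in $[0,1]$. Given $\epsilon\in(0,1)$ and $\kappa\in(0,T]$, we can compute an exactly BIC, ex-post individually rational mechanism for the symmetric-items problem with revenue at least $\OPT-\epsilon\max\{\OPT,\kappa\}$, in time
\[
\poly(m,n,1/\epsilon,1/\kappa)\cdot\exp\Big(O\Big(\tfrac1\epsilon\sqrt{\log(2n)\log(2T/\kappa)}\Big)\Big).
\]
If instead values lie in $[1,H]$, we obtain revenue $(1-\epsilon)\OPT$ in time
\[
\poly(m,n,H,1/\epsilon)\cdot\exp\Big(O\Big(\tfrac1\epsilon\sqrt{\log(2n)\log(2H)}\Big)\Big)\le\poly(m)\cdot(2nH)^{O(1/\epsilon)}.
\]
\end{theorem}

\begin{theorem}[Hard budgets]\label{thm:budget}
Suppose that values lie in $[0,1]$ and that the public budgets are arbitrary. Given $\epsilon\in(0,1)$, we can compute an exactly BIC, interim individually rational mechanism for the symmetric-items problem that never charges bidder $i$ more than $B_i$ and has revenue at least $\OPT-\epsilon T$. The time is $\poly(m,n)\cdot2^{O(1/\epsilon^2)}$. If $n$ is a constant, it is $\poly(m,1/\epsilon)$.
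\end{theorem}

\begin{remark}\label{rem:main}\rm The following points apply to these statements.
\begin{itemize}
\item The algorithms are randomized. They succeed with probability $1-\beta$ at the cost of a factor $\poly(\log(2/\beta))$ in time. As in~\cite{DW}, the output mechanism draws fresh samples from the $\D_i$ when it is run. Its expected running time obeys the same bound as the algorithm's. Hidden constants may depend on $g$.
\item Theorem~\ref{thm:mult} with $\kappa=T$ contains both halves of the main theorem of~\cite{DW}. With $\kappa=n^{-c}$, for any constant $c>0$, it replaces the error $\epsilon\max_iC_i$ by $\epsilon\OPT+n^{-c}$, and the time $n^{O(\epsilon^{-2k})}$ by $\poly(m)(2n)^{O(1/\epsilon)}$.
\item With budgets we do not prove a purely multiplicative guarantee. Theorem~\ref{thm:master} gives our strongest bound in that case, and it involves the welfare.
\end{itemize}
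\end{remark}

For unbounded correlated values some tail condition is needed, since even with two items no finite menu guarantees a constant fraction of the optimum~\cite{HN}. A bound on second moments is enough. Every MHR distribution satisfies the following condition with $V=2$~\cite{BP}.

\begin{corollary}[Unbounded values]\label{cor:tail}
Suppose that there are no budgets and that every marginal satisfies $\E[v_{ij}^2]\le V\cdot(\E v_{ij})^2<\infty$, for a given $V\ge1$. Then we can compute an exactly BIC, ex-post individually rational mechanism for the symmetric-items problem with revenue at least $(1-\epsilon)\OPT$, in time $(2mnV/\epsilon)^{O(1/\epsilon)}$.
\end{corollary}

Our last result shows that the exponent in Theorem~\ref{thm:mult} has the right order. Following~\cite{DHN}, we bound the length of the output, so the algorithm may even know the distribution completely. Fix any encoding of mechanisms by bit strings. An encoded mechanism may toss coins and call a sampler for the prior.

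\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $H\ge4$ and $0<\epsilon\le c$, and suppose that $E=\sqrt{\ln n\cdot\ln H}/\epsilon$ satisfies $(\ln n)/c\le E\le\sqrt n$. Then there is an item-symmetric distribution on $[1,H]^n$, for one unit-demand bidder without a budget, such that every BIC, interim individually rational mechanism with revenue at least $(1-\epsilon)\OPT$ either has no encoding of at most $e^{cE}$ bits or, on some report, draws more than $e^{cE}$ samples in expectation.
\end{theorem}

For $H=n$, small fixed $\epsilon$ and large $n$, the complexity is therefore $n^{\Theta(1/\epsilon)}$.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the argument. Sections~\ref{sec:cover}--\ref{sec:general} present its three components and derive Theorems~\ref{thm:mult} and~\ref{thm:budget}. The appendices prove the components, Corollary~\ref{cor:tail} and Theorem~\ref{thm:lower}.

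\section{Preliminaries and notation}\label{sec:prelim}

An allocation is \emph{feasible} if each item goes to at most one bidder and bidder $i$ gets at most $C_i$ items. A mechanism maps reported vectors in $\mathbb R^n_+$ to a random feasible allocation and random payments. Suppose that bidder $i$ reports $w$ and the others report truthfully. Let $x_i(w)\in[0,1]^n$ list the probabilities with which she gets the items, and let $q_i(w)$ be her expected payment. These quantities average over the other bidders' types and over the coins and samples of the mechanism.

\begin{definition}
A mechanism is \emph{BIC} if $v\cdot x_i(v)-q_i(v)\ge v\cdot x_i(w)-q_i(w)$ for all $i,v,w$. It is \emph{interim individually rational (IR)} if the left side is nonnegative. It is \emph{ex-post IR} if a truthful bidder never pays more than the value of the bundle she receives.
\end{definition}

The benchmark $\OPT$ is the supremum of the revenue over BIC, interim IR mechanisms with $q_i\le B_i$. For the benchmark and for Theorem~\ref{thm:lower}, these constraints need to hold only on the supports of the $\D_i$. Our own mechanisms satisfy them on all of $\mathbb R^n_+$, and they respect budgets with probability one. Samples, random draws, and arithmetic operations made while running a mechanism have unit cost.

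To cover Corollary~\ref{cor:tail} we allow values above $1$. We put $\tau=\sum_{i,j}\E(v_{ij}-1)^+$ and assume that $\tau<\infty$. We write $\WEL$ for the expected maximum welfare of a feasible allocation under the values $\min\{v_{ij},1\}$. Thus $\WEL\le T$ and $\OPT\le\WEL+\tau$.

Let $\Sym$ be the group of permutations of the items that preserve every kind. A vector is \emph{sorted} if it is nonincreasing within each kind. For $\sigma\in\Sym$, define $\sigma s$ by $(\sigma s)_{\sigma(j)}=s_j$. Every $v$ equals $\sigma v^\downarrow$ for a unique sorted $v^\downarrow$. We call $\sigma$ the \emph{ranking} of $v$, and choose it uniformly among the possibilities when there are ties. Let $\F_i$ be the law of $v^\downarrow$ for $v\sim\D_i$. By symmetry, the ranking is uniform on $\Sym$ and independent of $v^\downarrow$. Hence any tuple $\F'=(\F'_i)_i$ of laws on sorted vectors defines an instance, whose optimal revenue we denote by $\OPT(\F')$.

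\begin{definition}
A \emph{scheme} for $\F'$ consists of a table and a procedure. The table lists a sorted vector $\pi_i(s)\in[0,1]^n$ and a price $p_i(s)\in[0,B_i]$ for each $s$ in the support of $\F'_i$. The procedure takes one input $(s_i,\sigma_i)$ from each bidder and returns a random feasible allocation. We require the following.
\begin{enumerate}
\item[(S1)] If bidder $i$ has input $(s,\sigma)$, and every other bidder $k$ has an independent input drawn from $\F'_k\times\mathrm{Unif}(\Sym)$, then $i$ gets item $\sigma(j)$ with probability exactly $\pi_{ij}(s)$.
\item[(S2)] $s\cdot\pi_i(s)-p_i(s)\ge\max\{0,\ s\cdot\pi_i(s')-p_i(s')\}$ for all $s,s'$ in the support of $\F'_i$.
\end{enumerate}
The revenue of the scheme is $\sum_i\E_{s\sim\F'_i}\,p_i(s)$.
\end{definition}

Feasibility implies that $\|\pi_i(s)\|_1\le C_i$. The next lemma restates the symmetrization and strong-monotonicity theorems of~\cite{DW}, with a normalization of the prices added. Appendix~\ref{app:sym} has the proof.

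\begin{lemma}\label{lem:sym}
Every BIC, interim IR mechanism for $\F'$ with $q_i\le B_i$ yields a scheme for $\F'$ with at least the same revenue.
\end{lemma}

\section{Overview of our Approach}\label{sec:overview}

All of our algorithmic results follow from one statement.

\begin{theorem}\label{thm:master}
Let $\epsilon\in(0,1)$, $\kappa\in(0,T]$ and $\Gamma\ge1$ be given, and put $\Lambda=\max\{\OPT,\kappa,\WEL/\Gamma\}$. We can compute a BIC, interim IR mechanism for the symmetric-items problem that always respects the budgets and has revenue at least
\[\OPT-\epsilon\Lambda-60\tau/\epsilon.\]
The time is $\poly(m,n,1/\epsilon,1/\kappa)\cdot\exp(O(\sqrt{\Gamma\log 2n}/\epsilon))$. For constant $n$ it is $\poly(m,1/\epsilon,1/\kappa,\Gamma)$. Without budgets, the mechanism can be made ex-post IR.
\end{theorem}

The algorithm optimizes over the empirical distribution $\widehat\F$ of a sample, and then transfers the solution to the true distribution $\F$. The same transfer, used in the opposite direction, shows that $\OPT(\widehat\F)$ is nearly $\OPT$ or larger. This outline is familiar from work on learning auctions~\cite{GW,BCD}. The difficulties are to keep the sample small and to keep the transfer within the budgets.

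\smallskip\noindent{\bf Why rounding the values is too expensive.} If values are rounded to a grid of width $\delta$, the number of sorted types is about $n^{1/\delta}$. Repairing incentive errors of relative size $\delta$ with a price discount $\eta$ costs about $\eta\OPT+(\delta/\eta)\WEL$. For a polynomial range of values, $\WEL/\OPT$ can be of order $\log n$. So we need $\delta\approx\epsilon^2/\log n$, and the number of rounded types is then superpolynomial.

\smallskip\noindent{\bf Structural Result 1:} \emph{Few cells suffice.} A sorted allocation sees a sorted type only through its prefix sums, and these form a concave function. We group the types into $\poly(n)\exp(O(\sqrt{(\log n)/\delta}))$ cells for each of logarithmically many scales, so that the total error over all bidders is $O(\delta)$ times an upper bound on the welfare. At $\delta\approx\epsilon^2/\log n$ this is $n^{O(1/\epsilon)}$ cells. An additional factor $\log(1/\delta)$ in the exponent would destroy the PTAS, so the count has to be sharp.

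\smallskip\noindent{\bf Structural Result 2:} \emph{Truthfulness without raising prices.} The transformation in~\cite{DW}, which builds on Hartline, Kleinberg and Malekian~\cite{HKM}, has each bidder compete with replicas of herself for a surrogate who will bid on her behalf. Surrogates are sold in a VCG auction, and the VCG payment can exceed the budget. We sell them by deferred acceptance instead. The price of a surrogate starts at a discount and can climb back only to its original level. Any remaining excess demand is rationed by priority. The resulting matching need not maximize welfare, so the revenue analysis of~\cite{DW} does not apply. We show that stability alone gives a bound of the same order.

\smallskip
From now on we put $\eta=\epsilon/15$ and $W=\Gamma\Lambda$, so that $W\ge\max\{\WEL,\kappa\}$. The algorithm does not need to know $\Lambda$ or $W$. Let $\zeta$ be the largest power of two that is at most $\eta^2\kappa/(mn)$. We obtain $\bar v$ from $v$ by truncating each coordinate at $1$ and rounding it down to a multiple of $\zeta$. With $\Delta(v)=\|v-\bar v\|_1$, we have
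\begin{equation}\label{eq:round}
\sum_i\E_{v\sim\F_i}\Delta(v)\le\eta^2\kappa+\tau.
\end{equation}

\section{Covering Theorem}\label{sec:cover}

For a nonincreasing vector $v\ge0$, let $S_v(k)$ be the sum of its first $k$ coordinates, with zeros appended as needed.

\begin{lemma}\label{lem:cover}
Let $a,b>0$, $\delta\in(0,1)$ and $n'\le n$. Consider the nonincreasing $v\in\mathbb R_+^{n'}$ with $S_v(k)\le a+bk$ for all $k$. They can be partitioned into at most
\[\min\Big\{\exp\big(O(\log2n+\sqrt{(\log 2n)/\delta})\big),\ (1+1/\delta)^{n}\Big\}\]
classes so that $|S_v(k)-S_w(k)|\le2\delta(a+bk)$ for all $k\le n'$ whenever $v$ and $w$ are in the same class.
\end{lemma}

The rate $\delta^{-1/2}$ is that of Bronshtein's bound for Lipschitz convex functions~\cite{Bro}, and our proof uses adaptive dyadic subdivision in the manner of Birman and Solomjak~\cite{BS}. What we need in addition is an error relative to an arbitrary line above the graph, at a cost of only $\sqrt{\log n}$.

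To apply the lemma we need lines whose total weight, over all bidders, is $O(W)$. For a kind $Q$ put $\theta_Q=2W/|Q|$. Let $u_{iQ}(v)$ be the sum of the $\min\{C_i,|Q|\}$ largest numbers $(\bar v_j-\theta_Q)^+$ with $j\in Q$. The next lemma is a posted-price argument of the type used for prophet inequalities~\cite{FGL}.

\begin{lemma}\label{lem:surplus}
For every kind $Q$, $\sum_i\E_{v\sim\F_i}u_{iQ}(v)\le2W$.
\end{lemma}

\begin{theorem}\label{thm:cover}
For each bidder $i$ there is a partition of the sorted vectors into at most $N$ cells, with $v$ and $\bar v$ always in the same cell. There are also functions $e_i\ge0$ that are constant on cells, and a vector $c\in\mathbb R^n_+$ that is constant on kinds, such that:
\begin{enumerate}
\item[(i)] $|(\bar v-\bar w)\cdot\pi|\le e_i(v)+c\cdot\pi$ whenever $v,w$ share a cell and $\pi\in[0,1]^n$ is sorted with $\|\pi\|_1\le C_i$;
\item[(ii)] $\sum_i\E_{v\sim\F_i}e_i(v)+\|c\|_1\le\eta^2\Lambda$.
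\end{enumerate}
Here $N=\poly(n,\log(2mn/\kappa))\cdot\exp(O(\sqrt{\Gamma\log2n}/\epsilon))$ depends only on the input parameters. For constant $n$ we may take $N=\poly(\log(2mn/\kappa),\Gamma,1/\epsilon)$.
\end{theorem}

The cells are used only in the analysis. Without budgets, a logarithmic $\Gamma$ is enough, by the standard single-price argument (see, e.g.,~\cite{GHK}).

\begin{lemma}\label{lem:welfare}
Without budgets, $\WEL\le\kappa+2\,\OPT\cdot\ln(T/\kappa)$.
\end{lemma}

The results of this section are proved in Appendix~\ref{app:cover}.

\section{Optimal Symmetric Mechanisms for Empirical Distributions}\label{sec:emp}

\begin{theorem}\label{thm:emp}
Let each $\widehat\F_i$ be uniform on a given list of $r$ sorted rational vectors in $[0,1]^n$, and let $\gamma\in(0,1]$. With probability $1-\beta$ we can compute a scheme for $\widehat\F$ with revenue at least $\OPT(\widehat\F)-\gamma$. The time to compute it, and the expected time to run its procedure, are polynomial in the input length, $1/\gamma$ and $\log(2/\beta)$.
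\end{theorem}

This step assembles known ideas. We reduce to weighted matching as in~\cite{CDWb}, with an iterative Lagrangian method close to that of~\cite{BGM}. We then make the allocation probabilities exact with a Bernoulli factory, following~\cite{DHKN} and the division step in~\cite{BMMP}. We give the details because (S1) and (S2) must hold with no error at all.

Index vectors by the $d\le mnr$ triples $(i,s,j)$, where $s$ is in the support of $\widehat\F_i$ and has probability $f_i(s)\ge1/r$. Let $Z$ be the polytope of tables $(\pi,p)$ that satisfy (S2), with $\pi_i(s)\in[0,1]^n$ sorted and $0\le p_i(s)\le B_i$. Write $\rho(p)=\sum_{i,s}f_i(s)p_i(s)$ and $y(\pi)_{isj}=f_i(s)\pi_{ij}(s)$.

For $\lambda\in\mathbb R^d_+$, the procedure $A_\lambda$ returns a feasible allocation of maximum weight, where giving item $\sigma_i(j)$ to bidder $i$ has weight $\lambda_{is_ij}$. This is a bipartite $b$-matching problem. Ties are broken symmetrically, by relabeling the items with a uniform element of $\Sym$ before calling a deterministic solver. Let $x(\lambda)_{isj}$ be the probability, on random inputs, that $s_i=s$ and $A_\lambda$ gives $\sigma_i(j)$ to bidder $i$.

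Put $\alpha=\gamma/(3d)$ and $\nu=\gamma/(2n)$, and choose a polynomially large $L$ with
\begin{equation}\label{eq:L}
1/L+\sqrt{(2mn/\alpha+3d)/L}\le\nu/(2mnr).
\end{equation}
\begin{enumerate}
\item Start with $\lambda^1=0$. In round $t=1,\dots,L$, find a vertex $(\pi^t,p^t)$ of $Z$ maximizing $\rho(p)-\lambda^t\cdot y(\pi)$. By sampling, find $\hat x^t\in[0,1]^d$ within $1/L$ of $x(\lambda^t)$ in every coordinate. Set $\lambda^{t+1}=(\lambda^t+\alpha(y(\pi^t)-\hat x^t))^+$.
\item The table is $(\pi,p)=\frac{1-\nu}{L}\sum_t(\pi^t,p^t)$.
\item The procedure first makes a tentative allocation. With probability $1-\nu$ it runs $A_{\lambda^t}$ for a uniform $t$, and otherwise it gives one uniform item to one uniform bidder. Let $z_{ij}(s)$ be the probability that bidder $i$, with input $(s,\sigma)$, tentatively gets $\sigma(j)$. She keeps such an item with probability $\pi_{ij}(s)/z_{ij}(s)$.
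\end{enumerate}
Appendix~\ref{app:emp} shows that the last ratio is at most one, and that it can be realized without computing $z_{ij}(s)$.

\section{Efficient Mechanisms for General Distributions}\label{sec:general}

\subsection{A Warmup: Selling Surrogates at Capped Prices}

Consider $r$ \emph{replicas} with vectors $v^1,\dots,v^r$, and $r$ \emph{surrogates} with offers $(\pi^t,p^t)$, where $p^t\ge0$. Let $J=\lceil1/\eta\rceil$. A \emph{contract} $(a,t,h)$, with $h\in\{0,\dots,J\}$, sells $\pi^t$ to replica $a$ at price $(1-\eta+\eta h/J)p^t$. Every agent signs at most one contract.

A replica orders her contracts, together with the null contract, by utility, and breaks ties in a fixed way. A surrogate prefers larger $h$, then smaller $a$, and prefers every contract to none. In \emph{deferred acceptance}, each replica proposes contracts in her order until one is held or she reaches the null contract. Each surrogate holds the best proposal it has received and rejects the others. This is the salary-adjustment process of Crawford and Knoer~\cite{CK}, and it ends after at most $r^2(J+1)$ proposals. We use the one-to-one case of the results of Hatfield and Milgrom.

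\begin{fact}[\cite{HM}]\label{fact:DA}
In a finite one-to-one market with contracts and strict preferences, the outcome of deferred acceptance is stable: no agent prefers the null contract to what she holds, and no contract is strictly preferred by both of its parties to what they hold. Moreover, no proposer can obtain an outcome that she strictly prefers by submitting a different order.
\end{fact}

Let $t(a)$ be the surrogate with whom $a$ signs. If there is none, put $t(a)=\emptyset$, with $\pi^\emptyset=0$ and $p^\emptyset=0$. Write $U_a(t)=v^a\cdot\pi^t-p^t$ for the utility at the undiscounted price.

\begin{lemma}\label{lem:match}
For every partial matching $X$ of replicas to surrogates,
\[
\sum_{t\ \mathrm{unsold}}p^t\ \le\ \sum_{t\ \mathrm{not\ in}\ X}p^t+\eta\sum_tp^t+\frac1\eta\sum_{(a,t)\in X}\big(U_a(t(a))-U_a(t)\big)^+ .
\]
\end{lemma}

\begin{proof}
Define the rebate $d_t=\eta(1-h/J)p^t$, where $h$ is the level at which $t$ is sold, and $h=0$ if $t$ is unsold. Put $d_\emptyset=0$. Replica $a$ ends with utility $U_a(t(a))+d_{t(a)}$. We claim that, for all $a$ and $t$,
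\begin{equation}\label{eq:rebate}
d_{t(a)}\ge d_t-\eta^2p^t-\big(U_a(t(a))-U_a(t)\big)^+ .
\end{equation}
If $d_t=0$, this holds because rebates are nonnegative. If $d_t>0$, then $h<J$, and $t$ strictly prefers $(a,t,h+1)$ to its outcome. Stability gives $U_a(t(a))+d_{t(a)}\ge U_a(t)+d_t-\eta p^t/J$, which implies~\eqref{eq:rebate}.

Now sum~\eqref{eq:rebate} over $X$. The left sides add up to at most $\sum_{t\ \mathrm{sold}}d_t$. The terms $d_t$ on the right add up to at least $\sum_td_t-\eta\sum_{t\ \mathrm{not\ in}\ X}p^t$. Cancel the sold surrogates, use $d_t=\eta p^t$ for the unsold ones, and divide by $\eta$.
\end{proof}

\subsection{Truthful Near-Optimal Mechanisms: Proof of Theorems~\ref{thm:master}, \ref{thm:mult} and~\ref{thm:budget}}

Given a scheme for $\F'$, we build a mechanism for bidders whose sorted types follow $\F''$.

\paragraph{Phase 1: Choosing surrogates.} Do the following independently for each bidder $i$.
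\begin{enumerate}
\item Split her report $w$ into $w^\downarrow$ and a ranking $\sigma_i$.
\item Form a list of $r$ replicas. Put $w^\downarrow$ in a uniformly random position, and fill the other positions with samples from $\F''_i$.
\item Draw $s^1,\dots,s^r$ from $\F'_i$. Surrogate $t$ offers $(\pi_i(s^t),p_i(s^t))$. Run deferred acceptance.
\item Pair the leftover replicas with the unsold surrogates in order of index. Let $s_i$ be the type of the surrogate that the bidder's position has signed with or been paired with.
\end{enumerate}

\paragraph{Phase 2: Allocating.} Run the procedure of the scheme on the inputs $(s_i,\sigma_i)$. A bidder who signed a contract receives her bundle and pays the contract price. Every other bidder receives and pays nothing.

\begin{theorem}\label{thm:transfer}
This mechanism is BIC and interim IR for $\F''$, and it always respects the budgets. Without budgets it can be made ex-post IR at no loss in revenue.

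Let $\xi=\eta\kappa/(2mn)$ and $r\ge N/\xi^2$. Suppose that each $\widehat\F_i$ is supported on vectors with $v=\bar v$, and that $\widehat\F_i$ and $\F_i$ induce distributions on the cells within total variation distance $\xi$. If $(\F',\F'')$ is $(\F,\widehat\F)$ or $(\widehat\F,\F)$, and the scheme has revenue $\rho$, then the mechanism has revenue at least
\[(1-2\eta)\rho-5\eta\Lambda-2\tau/\eta.\]
\end{theorem}

The proof is in Appendix~\ref{app:transfer}. We now combine the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Let $r=\lceil(N+\ln(2m/\beta))/\xi^2\rceil$. Draw $r$ samples $v$ from each $\F_i$, and let $\widehat\F_i$ be the empirical law of $\bar v$. Apply Hoeffding's inequality and a union bound over sets of cells. The total variation hypothesis of Theorem~\ref{thm:transfer} fails with probability at most $m2^Ne^{-2r\xi^2}\le\beta/2$. Assume that it holds.

By Lemma~\ref{lem:sym}, there are schemes for $\F$ whose revenue falls short of $\OPT$ by an arbitrarily small amount. Transferring them to $\widehat\F$ shows that
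\[\OPT(\widehat\F)\ge(1-2\eta)\OPT-5\eta\Lambda-2\tau/\eta\ge\OPT-7\eta\Lambda-2\tau/\eta.\]
Apply Theorem~\ref{thm:emp} with $\gamma=\min\{1,\eta\kappa\}$ and failure probability $\beta/2$. It gives a scheme for $\widehat\F$ with revenue at least $\OPT-8\eta\Lambda-2\tau/\eta$. We output the transfer of this scheme to $\F$. Its revenue is at least
\[(1-2\eta)(\OPT-8\eta\Lambda-2\tau/\eta)-5\eta\Lambda-2\tau/\eta\ge\OPT-15\eta\Lambda-4\tau/\eta,\]
which is the claimed bound. All steps take time polynomial in $m,n,N,1/\epsilon,1/\kappa$ and $\log(2/\beta)$, and Theorem~\ref{thm:cover} bounds $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Here $\tau=0$. Take $\Gamma=\lceil1+2\ln(T/\kappa)\rceil$. Lemma~\ref{lem:welfare} gives $\Lambda=\max\{\OPT,\kappa\}$, and the first statement follows from Theorem~\ref{thm:master}. For values in $[1,H]$, divide all values by $H$. Selling a fixed feasible allocation of $T$ items at price $1/H$ each shows that $\OPT\ge T/H$. Now take $\kappa=T/H$.
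\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Take $\kappa=T$ and $\Gamma=1$ in Theorem~\ref{thm:master}. Then $\tau=0$ and $\Lambda=T$. For the running time, use $\sqrt{\log2n}/\epsilon\le\log2n+1/\epsilon^2$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

On inputs $(s_i,\sigma_i)$, draw a uniform $\phi\in\Sym$, run the mechanism on the reports $\phi\sigma_is_i$, and give item $j$ to the winner of item $\phi(j)$. Fix the input of bidder $i$ and let the other inputs be random. The other reports then have their true distribution and are independent of $\phi$. So (S1) holds with
\[\pi_{ij}(s)=\E_\phi\,x_{i,\phi(j)}(\phi s).\]
Put $p_i(s)=\E_\phi\,q_i(\phi s)\le B_i$. Type $\phi s$ has nonnegative utility and does not gain by reporting $\phi s'$. Averaging these constraints over $\phi$ gives (S2).

Next we check that $\pi_i(s)$ is sorted. Let $j<j'$ be of the same kind, and let $\psi$ be their transposition. Type $\phi s$ does not gain by reporting $\phi\psi s$. Averaging over $\phi$ gives $(s_j-s_{j'})(\pi_{ij}(s)-\pi_{ij'}(s))\ge0$, which settles the case $s_j>s_{j'}$. If $s_j=s_{j'}$, then $\psi s=s$, and replacing $\phi$ by $\phi\psi$ shows that $\pi_{ij}(s)=\pi_{ij'}(s)$.

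It remains to make the prices nonnegative. Suppose that $y=-\inf_sp_i(s)>0$. By (S2), every type of bidder $i$ has utility at least $y$, so $y$ is finite. Let $\lambda=B_i/(B_i+y)$, with $\lambda=1$ if $B_i=\infty$. Discard her bundle with probability $1-\lambda$, and replace $(\pi_i,p_i)$ by $(\lambda\pi_i,\lambda(p_i+y))$. The utility $U$ of any type for any report becomes $\lambda(U-y)$, so (S2) still holds. The new price lies in $[0,B_i]$. It is at least the old price because $p_i\le B_i$. \qed

\section{Proofs Omitted from Section~\ref{sec:cover}}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $\omega(k)=a+bk$. Define the \emph{label} of $v$ at $k$ as $z(k)=\lfloor S_v(k)/(\delta\omega(k))\rfloor$, an integer between $0$ and $M=\lfloor1/\delta\rfloor$. Grouping the vectors by all $n'$ labels gives the bound $(1+1/\delta)^n$. For the other bound we record only some of the labels.

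Pad $v$ with zeros to length $2^\ell$, where $1\le\ell\le\log_22n$. Let $\mu_j=v_j-v_{j+1}\ge0$, with $v_{2^\ell+1}=0$. The concave function $S(k)=\sum_j\mu_j\min\{j,k\}$ interpolates $S_v$ linearly, so $S(k)\le\omega(k)$ for all real $k\ge0$.

Call the $\ell$ intervals $[2^h,2^{h+1}]$, $0\le h<\ell$, \emph{roots}. Consider an interval $I=[p,q]$ with integer endpoints, obtained from the root $[2^h,2^{h+1}]$ by repeated halving. Its \emph{depth} is the number of halvings. Put
\[x_I=\frac{(q-p)\sum_{p<j<q}\mu_j}{\delta\,\omega(2^h)}.\]
On $I$, the function $\min\{j,k\}$ is affine in $k$ unless $p<j<q$, and in that case it exceeds its chord by at most $q-p$. Hence
\begin{equation}\label{eq:chord}
0\le S(k)-\mathrm{chord}_I(k)\le x_I\,\delta\,\omega(k)\qquad(k\in I).
\end{equation}
The ratio $k/\omega(k)$ is increasing, and $j/\omega(j)\le\min\{j,a/b\}/a$. Therefore
\[\delta\sum_{I\ \mathrm{root}}x_I\le\sum_j\frac{j\mu_j}{\omega(j)}\le\frac{S(a/b)}{a}\le2.\]
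The values of $x$ on the two halves of $I$ add up to at most $x_I/2$, so
\begin{equation}\label{eq:depth}
\sum_{I\ \mathrm{of\ depth}\ t}x_I\le2^{1-t}/\delta.
\end{equation}

\emph{The partition.} Start from the roots, and halve an interval whenever $x_I\ge1$. An interval of length one has $x_I=0$, so the process stops. The \emph{signature} of $v$ consists of the resulting subdivision and the labels at all of its endpoints. Suppose that $v$ and $w$ have the same signature, and consider a final interval. Their chords differ by at most $\delta\omega(k)$ on it, because this holds at the endpoints and $\omega$ is affine. By~\eqref{eq:chord}, $|S_v(k)-S_w(k)|\le2\delta\omega(k)$. It remains to count the signatures.

\emph{Labels at the ends of the roots.} The superlevel sets of $S/\omega$ are intervals, since $S$ is concave and $\omega$ is affine. So these $\ell+1$ labels form a unimodal sequence. From $\ln(1+x)\le\sqrt x$ we get
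\[\binom{p+q}{p}\le(1+q/p)^p(1+p/q)^q\le e^{2\sqrt{pq}}.\]
The number of unimodal sequences is thus at most $(\ell+1)\binom{\ell+1+M}{M}^2=\exp(O(\ell+\sqrt{\ell/\delta}))$.

\emph{The rest of the signature.} Visit the intervals from the top down, and write one bit for each to say whether it is halved. Suppose that $I=[p,q]$ is halved at its midpoint $k$. The labels $z(p)$ and $z(q)$ are already known, and hence so is
\[z^*=\Big\lfloor\frac{z(p)\omega(p)+z(q)\omega(q)}{2\omega(k)}\Big\rfloor.\]
We have $z^*\le\mathrm{chord}_I(k)/(\delta\omega(k))<z^*+2$. By~\eqref{eq:chord}, $0\le z(k)-z^*\le x_I+2$. Write this difference in a prefix-free code. Since $x_I\ge1$, it takes $O(\log(3+x_I))=O(x_I^{1/4})$ bits. The whole description has length $\ell+O(\sum_{I\ \mathrm{halved}}x_I^{1/4})$.

There are at most $\ell2^t$ intervals of depth $t$. By H\"older's inequality and~\eqref{eq:depth}, their contribution to the last sum is at most
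\[(\ell2^t)^{3/4}(2^{1-t}/\delta)^{1/4}=O(\ell^{3/4}\delta^{-1/4}2^{t/2}).\]
It is also at most $2^{1-t}/\delta$, because $x_I^{1/4}\le x_I$ for a halved interval. Use the first bound when $2^t\le(\ell\delta)^{-1/2}$, and the second otherwise. Both geometric series add up to $O(\sqrt{\ell/\delta})$. So there are $\exp(O(\ell+\sqrt{\ell/\delta}))$ signatures.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surplus}]
Let bidder $i$ request those of her $C_i$ highest-ranked items in $Q$ for which $\bar v_j>\theta_Q$. Serve the bidders in order, giving each one the requested items that are still free. This allocation is feasible, and every allocated item is worth more than $\theta_Q$. So the expected number of allocated items is at most $\WEL/\theta_Q\le|Q|/2$.

Condition on the sorted type of bidder $i$. The item in any given position of her ranking is uniform in $Q$ and independent of the earlier bidders. It is therefore free with probability at least $1/2$. Her expected value is at least $\frac12\E u_{iQ}$, and these values add up to at most $\WEL\le W$.
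\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Put $\delta=\eta^2/(24g\Gamma)$. Fix a bidder $i$, a sorted $v$ and a kind $Q$. Let $a=a_{iQ}(v)$ be the smallest number $2^h\kappa/m$, with $h\ge0$ an integer, that is at least $u_{iQ}(v)$. Then $a\le2u_{iQ}(v)+\kappa/m$. Since $u_{iQ}\le n$, there are at most $2+\log_2(mn/\kappa)$ possible values of $a$. Put $b=\theta_Q+a/C_i$.

Let $S$ denote the prefix sums of the restriction $\bar v_Q$. For $k\le C_i$ we have $S(k)\le a+\theta_Qk$. For $k>C_i$, concavity gives $S(k)\le(k/C_i)S(C_i)\le bk$. So Lemma~\ref{lem:cover} applies. Define the cell of $v$ by listing, for every kind $Q$, the number $a_{iQ}(v)$ and the class of $\bar v_Q$. As $g$ is constant, both bounds on $N$ follow.

Let $v$ and $w$ share a cell. Number the items of $Q$ as $1,\dots,|Q|$, and put $\pi_{|Q|+1}=0$. Summation by parts gives
\[
|(\bar v_Q-\bar w_Q)\cdot\pi_Q|\le2\delta\sum_k(\pi_k-\pi_{k+1})(a+bk)=2\delta(a\pi_1+b\|\pi_Q\|_1)\le4\delta a+2\delta\theta_Q\|\pi_Q\|_1 .
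\]
Hence (i) holds with $e_i=4\delta\sum_Qa_{iQ}$ and with $c_j=2\delta\theta_Q$ for $j\in Q$. By Lemma~\ref{lem:surplus}, $\sum_i\E e_i\le4\delta g(4W+\kappa)\le20\delta gW$. Also $\|c\|_1=4\delta gW$. The total is at most $24\delta gW=\eta^2\Lambda$, which is (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:welfare}]
Let $Y(\theta)$ be the largest size of a feasible allocation that uses only pairs with $v_{ij}>\theta$. Then $\WEL\le\int_0^1\E Y(\theta)\,d\theta$. Post the price $\theta$ on every item. Let the bidders come in order, each buying her favorite available items worth more than $\theta$, up to her demand. This mechanism is BIC and IR.

For every pair with $v_{ij}>\theta$, either item $j$ is sold or bidder $i$ fills her demand. So at least $Y(\theta)/2$ items are sold, and $\E Y(\theta)\le\min\{T,2\OPT/\theta\}$. Integrate the first bound over $[0,\kappa/T]$ and the second over $[\kappa/T,1]$.
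\end{proof}

\section{Proof of Theorem~\ref{thm:emp}}\label{app:emp}

By Hoeffding's inequality, polynomially many samples make all the estimates $\hat x^t$ accurate with probability $1-\beta$. Assume that they are. The vertices of $Z$ have polynomial bit length, and hence so do the vectors $\lambda^t$. Abbreviate $y^t=y(\pi^t)$ and $\rho^t=\rho(p^t)$. By (S2), $\rho^t\le mn$.

\paragraph{Revenue.} Fix any scheme for $\widehat\F$, with table $(\pi^*,p^*)\in Z$ and revenue $\rho^*$. Feasibility and (S2) give $0\le\rho^*\le n$. On every input, $A_\lambda$ has at least as much weight as the procedure of this scheme, so $\lambda\cdot y(\pi^*)\le\lambda\cdot x(\lambda)$. By the choice of $(\pi^t,p^t)$, and because $\|\lambda^t\|_1\le\alpha Ld$,
\[\lambda^t\cdot y^t\le\rho^t-\rho^*+\lambda^t\cdot x(\lambda^t)\le\rho^t-\rho^*+\lambda^t\cdot\hat x^t+\alpha d.\]
We also have $\|\lambda^{t+1}\|_2^2\le\|\lambda^t\|_2^2+2\alpha\lambda^t\cdot(y^t-\hat x^t)+\alpha^2d$. Summing over $t$ gives
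\begin{equation}\label{eq:drift}
\|\lambda^{L+1}\|_2^2\le2\alpha\sum_t(\rho^t-\rho^*)+3\alpha^2dL.
\end{equation}
The left side is nonnegative, so $\frac1L\sum_t\rho^t\ge\rho^*-\gamma/2$. The output table has revenue at least $(1-\nu)(\rho^*-\gamma/2)\ge\rho^*-\gamma$. This holds for every scheme, so by Lemma~\ref{lem:sym} the revenue is at least $\OPT(\widehat\F)-\gamma$. The table lies in $Z$, because $Z$ is convex and contains $0$.

\paragraph{Slack.} Coordinatewise, $\lambda^{L+1}\ge\alpha\sum_t(y^t-\hat x^t)$. By~\eqref{eq:drift} and~\eqref{eq:L}, every coordinate of $\frac1L\sum_t(y^t-x(\lambda^t))$ is at most $\nu/(2mnr)$. Because ties are broken symmetrically, $A_\lambda$ gives $\sigma(j)$ to a bidder with input $(s,\sigma)$ with probability $x(\lambda)_{isj}/f_i(s)$, for every $\sigma$. Since $f_i(s)\ge1/r$,
\begin{equation}\label{eq:slack}
z_{ij}(s)\ge\pi_{ij}(s)-\frac{\nu}{2mn}+\frac{\nu}{mn}=\pi_{ij}(s)+\frac\nu{2mn}.
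\end{equation}

\paragraph{Exactness.} A \emph{$q$-coin} is a source of independent bits with mean $q$.

\begin{fact}[Huber~\cite{Hub}]\label{fact:huber}
Given $\chi\in(0,1)$ and a $q$-coin with unknown $q\le(1-\chi)/2$, one can generate a bit with mean exactly $2q$ using $O(1/\chi)$ flips and operations in expectation.
\end{fact}

Drop the indices $i,j,s$. We obtain a $z$-coin by simulating the tentative allocation with fresh inputs for the other bidders. A fair mixture of its complement and a $\pi$-coin is a $q$-coin with $2q=1-(z-\pi)$. By~\eqref{eq:slack}, Fact~\ref{fact:huber} applies with $\chi=\nu/(2mn)$. Complementing its output gives a $(z-\pi)$-coin.

Now repeatedly choose between the $\pi$-coin and the $(z-\pi)$-coin with equal probability, and flip the chosen coin, until a flip shows $1$. The last coin is the $\pi$-coin with probability exactly $\pi/z$. The expected number of rounds is $2/z\le4mn/\nu$. This implements Step~3. Removing items preserves feasibility, so (S1) holds. \qed

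\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\paragraph{Distribution of the inputs.} This step is the argument of~\cite{HKM}. Suppose that bidder $k$ is truthful. Her replica list is then an i.i.d.\ sample from $\F''_k$. Her position and her ranking are uniform, and they are independent of each other and of both lists. The completed matching is a bijection that depends only on the lists. So $s_k$ is a uniformly random entry of the surrogate list, and $(s_k,\sigma_k)\sim\F'_k\times\mathrm{Unif}(\Sym)$. These inputs are independent across bidders.

\paragraph{Incentives and budgets.} Let bidder $i$ have type $v$, and let the others be truthful. Condition on her position, her other replicas and her surrogates. Suppose that a report gives her the ranking $\sigma$ and a contract with surrogate $t$ at price $q$. By (S1) and the rearrangement inequality, her expected utility is
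\[\sum_jv_{\sigma(j)}\pi_{ij}(s^t)-q\ \le\ v^\downarrow\cdot\pi_i(s^t)-q,\]
with equality when she is truthful. Her report affects deferred acceptance only through the order of her own replica. By Fact~\ref{fact:DA}, the truthful report maximizes the right side, where no contract counts as $0$, and makes it nonnegative. So the mechanism is BIC and interim IR. Her payment is at most $p_i(s^t)\le B_i$.

Without budgets we rescale the payments as in~\cite{DW}. A bidder who reports $w$ and signs with $t$ at price $q$ pays the fraction $q/(w^\downarrow\cdot\pi_i(s^t))\le1$ of her reported value for the bundle she receives. If the denominator is zero, then $q=0$ and she pays nothing. Her expected payment is still $q$, whatever her true type, and the mechanism is now ex-post IR.

\paragraph{Revenue.} Fix a bidder $i$. Her position is uniform and independent of the lists, so her expected payment is at least
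\begin{equation}\label{eq:pay}
\frac{1-\eta}{r}\,\E\Big[\sum_tp^t-\sum_{t\ \mathrm{unsold}}p^t\Big].
\end{equation}
Let $X$ be a largest matching that pairs only vectors in the same cell. Then $r-|X|$ is half the $\ell_1$ distance between the vectors of cell counts of the two lists. The count of a cell of probability $f$ deviates from its mean by at most $\sqrt{rf}$ in expectation. By Cauchy--Schwarz,
\[\E[r-|X|]\le r\xi+\sqrt{rN}\le2r\xi.\]
For $(a,t)\in X$, condition (S2) for the type $s^t$ and Theorem~\ref{thm:cover}(i) give
\begin{align*}
U_a(t(a))-U_a(t)&\le(v^a-s^t)\cdot(\pi^{t(a)}-\pi^t)\\
&\le2e_i(s^t)+c\cdot\pi^{t(a)}+c\cdot\pi^t+2\Delta(v^a)+2\Delta(s^t).
\end{align*}
Each surrogate occurs at most once as $t$ and at most once as $t(a)$. For a surrogate outside $X$, (S2) gives $p^t\le\|s^t\|_1\le n+\Delta(s^t)$.

Exactly one of the two lists is drawn from $\F_i$; call it $\mathcal L$. The function $\Delta$ vanishes on the other list, and $e_i(v^a)=e_i(s^t)$ on $X$. Lemma~\ref{lem:match} therefore gives
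\[
\sum_{t\ \mathrm{unsold}}p^t\le n(r-|X|)+\eta\sum_tp^t+\frac2\eta\Big(\sum_{v\in\mathcal L}\big(e_i(v)+\Delta(v)\big)+\sum_tc\cdot\pi^t\Big).
\]
Divide by $r$, take expectations, and sum over the bidders. We have $\sum_i\E_{s\sim\F'_i}[c\cdot\pi_i(s)]\le\|c\|_1$, because $c$ is constant on kinds and the scheme allocates each item at most once. By Theorem~\ref{thm:cover}(ii) and~\eqref{eq:round}, the result is at most
\[2mn\xi+\eta\rho+\frac2\eta(\eta^2\Lambda+\eta^2\kappa+\tau)\le\eta\rho+5\eta\Lambda+2\tau/\eta.\]
Substituting into the sum of~\eqref{eq:pay} over the bidders completes the proof. \qed

\section{Proof of Corollary~\ref{cor:tail}}\label{app:tail}

Let $\mu=\max_{i,j}\E v_{ij}$; the case $\mu=0$ is trivial. By the moment bound, a median of means of $O(V\log(2mn/\beta))$ samples per bidder gives $\hat\mu\in[\mu/2,2\mu]$ with probability $1-\beta/2$. By the Paley--Zygmund inequality, a value with mean $\mu$ is at least $\mu/2$ with probability at least $1/(4V)$. Offering that item to that bidder at price $\mu/2$ shows that $\OPT\ge\mu/(8V)\ge\hat\mu/(16V)$.

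Divide all values by $H=4000\,mnV^2\hat\mu/\epsilon^2$, and put $\kappa=\hat\mu/(16VH)$. In the scaled instance $\kappa\le\OPT$. Since $(x-H)^+\le x^2/H$, we also have
\[\tau\le mnV\mu^2/H^2\le4mnV\hat\mu^2/H^2\le\epsilon^2\kappa/60.\]
Apply Theorem~\ref{thm:master} with $\Gamma=\lceil1+2\ln(T/\kappa)\rceil$. By Lemma~\ref{lem:welfare}, $\Lambda=\OPT$, so the revenue is at least $(1-2\epsilon)\OPT$. As $1/\kappa=O(mnV^3/\epsilon^2)$, the time is $(2mnV/\epsilon)^{O(1/\epsilon)}$. Finally, replace $\epsilon$ by $\epsilon/2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The types will lie on exponentially many rays, and each ray will carry a hidden sign. A seller who knows all the signs earns $1+\Omega(\epsilon)$, and we show that earning this much requires an allocation rule that is correlated with them. The notation in this appendix is local to it. We use values in $[1/2,H/2]$; doubling them gives the stated range. Put
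\[w=50\epsilon,\qquad K=\Big\lfloor\frac{\ln(H/2)}{2w}\Big\rfloor,\qquad d=\Big\lfloor\frac E{6400}\Big\rfloor,\qquad h=\frac{\ln n}{16d},\qquad\gamma=\frac{\ln n}{4096\,d^2}.\]
If $c$ is small enough, then $E$ and $n$ are as large as we need, $w\le1$ and $n^{-1/2}\le h\le1$. Moreover,
\begin{equation}\label{eq:params}
5\le\frac{\ln H}{8w}\le K\le E^2,\qquad\gamma\ge\frac{4w^2}{\ln H}\ge\frac w{2K}.
\end{equation}

\paragraph{The rays.} For independent uniform subsets $A,A'$ of $[d]$, Hoeffding's inequality gives $\Pr[|A\setminus A'|<d/8]\le e^{-d/32}$. Hence there is a family $\mathcal A$ of $N=\lfloor e^{d/64}\rfloor$ sets with $|A\setminus A'|\ge d/8$ for all distinct $A,A'\in\mathcal A$.

Let $e_0=\lceil\sqrt n\rceil$. For $i=1,\dots,d$, let $s_i=\lceil he_{i-1}\rceil$, $k_i=e_{i-1}+s_i$ and $e_i=e_{i-1}+2s_i$. Then $s_i\le2he_{i-1}$, so $e_d\le2\sqrt n\exp(4hd)=2n^{3/4}\le n$. Also $s_i/k_i\ge h/2$.

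For $A\in\mathcal A$ we define a sorted vector $u_A\in[1/2,1]^n$. Its first $e_0$ coordinates equal $1$, and its coordinates after $e_d$ equal $1/2$. Put $z_i=1-(4i-1)/(8d)$. If $i\notin A$, the coordinates $e_{i-1}+1,\dots,e_i$ all equal $z_i$. If $i\in A$, the first half of them equal $z_i+1/(8d)$ and the second half equal $z_i-1/(8d)$.

The average of the first $k_i$ coordinates of $u_A$ depends only on whether $i\in A$. When $i\notin A$, it is smaller by $s_i/(8dk_i)\ge h/(16d)=16\gamma$. Let $\pi_A$ be the lottery that picks a uniform $i\in A$ and then a uniform position among the first $k_i$, scaled by the factor in $[1/2,1]$ that makes $u_A\cdot\pi_A=1/2$. The vector $\pi_A$ is sorted, and $\|\pi_A\|_1\le1$. At least an eighth of $A$ lies outside $A'$, so
\begin{equation}\label{eq:margin}
u_{A'}\cdot\pi_A\le\tfrac12-\tfrac12\cdot\tfrac18\cdot16\gamma=\tfrac12-\gamma\qquad(A'\ne A).
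\end{equation}

\paragraph{The distributions.} Let $t_j=(1+w)^j$ for $0\le j\le2K$, so that $t_{2K}\le H/2$. For $b\in\{-1,1\}^{\mathcal A}$, the distribution $\D_b$ draws a uniform $A\in\mathcal A$ and outputs a uniformly random permutation of $t\,u_A$. The scale $t\in\{t_0,\dots,t_{2K}\}$ satisfies
\begin{equation}\label{eq:curve}
t_j\Pr[t\ge t_j\mid A]=\begin{cases}1&\text{if }j\in\{0,2K\},\\1+b_A(-1)^jw/4&\text{if }0<j<2K.\end{cases}
\end{equation}
This defines a distribution because $(1+w/4)/(1-w/4)<1+w$.

\begin{lemma}\label{lem:informed}
For every $b$, the optimal revenue for $\D_b$ is at least $1+w/20$.
\end{lemma}

\begin{proof}
We define two probability measures on $\{t_0,\dots,t_{2K}\}$. The measure $\mu_{-1}$ puts mass $1/4$ on $t_0$, mass $1/2$ on $t_{2K}$, and mass $1/(4K)$ on each $t_j$ with $j$ odd. The measure $\mu_{1}$ is obtained by splitting the mass of each odd point between its two neighbors so as to preserve the mean. For $o\in\{-1,1\}$ put
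\[Y_o(j)=\sum_{l\le j}\mu_o(t_l),\qquad P_o(j)=\sum_{l\le j}t_l\,\mu_o(t_l),\qquad U_o(t)=\sum_l\mu_o(t_l)(t-t_l)^+.\]
Then $tY_o(j)-P_o(j)\le U_o(t)$ for all $j$, with equality when $t=t_j$. For $j<2K$ we have $Y_o(j)\in[1/4,1/2]$. Also $Y_o(2K)=1$, and $P_o(2K)$ does not depend on $o$. Splitting the mass of $t_l$ changes $U(t_j)$ only if $l=j$. Hence
\begin{equation}\label{eq:close}
|U_1(t_j)-U_{-1}(t_j)|\le wt_j/(4K).
\end{equation}

Offer the following options, together with all of their permutations. For each $A$ and each $j<2K$, offer the lottery $2Y_{b_A}(j)\pi_A$ at price $P_{b_A}(j)$. Also offer any one item at price $P_1(2K)$.

Consider the type $t_ju_A$. Among the permutations of an option, she likes the sorted one best. The option with index $j$ on her own ray, or her favorite item if $j=2K$, gives her utility $U_{b_A}(t_j)\ge0$. No other option on that ray gives more, and neither does a single item. By~\eqref{eq:margin}, an option on a ray $A'\ne A$ gives her at most $U_{b_{A'}}(t_j)-t_j\gamma/2$. By~\eqref{eq:params} and~\eqref{eq:close}, this is at most $U_{b_A}(t_j)$. So it is optimal for her to pay $P_{b_A}(j)$.

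The revenue on ray $A$ is then $\sum_l\mu_{b_A}(t_l)\,t_l\Pr[t\ge t_l\mid A]$. By~\eqref{eq:curve}, this equals $1$ plus $w/4$ times the mass that $\mu_{b_A}$ puts on $\{t_1,\dots,t_{2K-1}\}$. For $\mu_{-1}$ this mass is $1/4$. Every odd point is split in the same proportions, so the two endpoints gain exactly $1/(4K)$ in total. The mass for $\mu_1$ is therefore $(K-1)/(4K)\ge1/5$.
\end{proof}

\paragraph{High revenue requires correlation with the signs.} Take a mechanism with access to a sampler for $\D_b$. Let $y_{A,j}\in[0,1]$ be the expected value, under the vector $\sigma u_A$, of the item that it awards to the report $t_j\sigma u_A$, where $\sigma$ is a uniform permutation. Put
\[\phi_A=\sum_{0<j<2K}(-1)^j(y_{A,j}-y_{A,j-1}),\qquad\Phi=\frac1N\sum_Ab_A\phi_A.\]
Suppose that the mechanism is BIC and interim IR, and let $p_{A,j}$ be the corresponding expected payment. With $y_{A,-1}=p_{A,-1}=0$, we have $p_{A,j}-p_{A,j-1}\le t_j(y_{A,j}-y_{A,j-1})$ for all $j$. Multiply by $\Pr[t\ge t_j\mid A]$, sum over $j$, and use~\eqref{eq:curve}. The revenue on ray $A$ is at most $y_{A,2K}+(w/4)b_A\phi_A$, so the total revenue is at most $1+(w/4)\Phi$. By Lemma~\ref{lem:informed}, a $(1-\epsilon)$-optimal mechanism earns at least $(1-\epsilon)(1+w/20)\ge1+w/40$. It must therefore have $\Phi\ge1/10$.

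\paragraph{Counting.} Let $R=\lfloor e^{d/256}\rfloor$ and $R'=80KR$. Fix an encoded mechanism. Truncate it so that it stops and awards nothing if it asks for more than $R'$ samples. Write $\phi'_A(b)$ and $\Phi'(b)$ for the quantities above, computed for the truncated mechanism with a sampler for $\D_b$.

Call the mechanism \emph{good for $b$} if, under $\D_b$, it is BIC, interim IR and $(1-\epsilon)$-optimal, and draws at most $R$ samples in expectation on every report. In that case, by Markov's inequality, truncation changes each $y_{A,j}$ by at most $1/(80K)$. It changes each $\phi_A$ by at most $1/20$, so $\Phi'(b)\ge1/20$.

Now let $b$ be uniformly random. Flipping one sign changes $\D_b$ by at most $1/N$ in total variation. It therefore changes each truncated $y_{A,j}$ by at most $R'/N$, and each $\phi'_A$ by at most $4KR'/N$. Pairing $b$ with its flip at $A$ shows that $\E[b_A\phi'_A]\le2KR'/N$, and hence $\E\Phi'\le2KR'/N$. Since $|\phi'_A|\le2K$, one flip changes $\Phi'$ by at most $8KR'/N$.

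We have $K\le E^2$, while $N/R^3$ grows exponentially in $E$. So for small $c$ we have $\E\Phi'\le1/40$, and McDiarmid's inequality gives
\[\Pr_b[\Phi'(b)\ge1/20]\le\exp\big(-\Omega(N/(K^4R^2))\big)<2^{-R-1}.\]
There are fewer than $2^{R+1}$ strings of at most $R$ bits. Hence, for some $b$, none of them encodes a mechanism that is good for $b$. Finally, $R\ge e^{cE}$ when $c$ is small enough. \qed

\end{document}
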